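\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eve}{\exists}
\newcommand{\adam}{\forall}
\newcommand{\defeq}{\coloneqq}
\newcommand{\val}{\mathrm{val}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\Const}{\mathsf{Const}}
\newcommand{\Cn}{\mathsf{C}}
\newcommand{\Avg}{\mathsf{Avg}}
\newcommand{\It}{\mathsf{It}}
\newcommand{\Log}{\mathsf{Log}}
\newcommand{\St}{\mathsf{St}}
\newcommand{\Rd}{\mathsf{R}}
\newcommand{\Main}{\mathsf{Main}}
\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}\;}

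\title{The Values of Recursive String Diagrams\\ of Mean Payoff Games: Two Exits Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Watanabe, Eberhart, Asada and Hasuo compose mean payoff games (MPGs) by string diagrams, in which a component can be named and reused. We let components call each other recursively, and determine which real numbers are then values, for integer weights, the liminf payoff and unrestricted strategies. They are exactly the limits inferior of computable sequences of rationals. Each such number is already the value of a diagram whose components have at most two exits, and no pushdown MPG has any other value. In particular, one fixed two-exit diagram has a value that cannot be computed even with an oracle for the halting problem, and no algorithm produces estimates that converge to the value of every two-exit diagram. The construction is compositional: we give a small calculus of two-exit components that simulates counter machines for a whole interval of thresholds at once.
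\end{abstract}

\section{Introduction}

String diagrams have been used to solve parity games~\cite{WEAH21,Wat24,Pie25}, Markov decision processes~\cite{WEAH23a} and \emph{mean payoff games (MPGs)}~\cite{WEAH23} compositionally. A game is assembled from \emph{open} games, which have entrances and exits, and its solution is assembled from theirs. In this paper we study what happens to MPGs when this language is extended with recursion.

MPGs model the long-run performance of reactive systems. A finite MPG with integer weights has a rational value~\cite{EM79}, and polynomial-time algorithms for it have recently been announced (see~\cite{Com26}). The diagrams of~\cite{WEAH23} describe finite MPGs succinctly, because a \texttt{let} construct names a component for repeated use. If the definitions may be recursive, diagrams describe programs with procedure calls, and their games are \emph{pushdown MPGs}~\cite{CV17}.

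For parity conditions, recursion is handled by finitary models~\cite{GM15}. The authors of~\cite{WEAH23} remark that a model of this kind looks hard to obtain for MPGs. They also identify the arity of components as a main factor in the cost of their algorithm. An exact and effective model for recursion at all arities cannot exist, since the winner of a pushdown MPG is undecidable~\cite{CV17}. This leaves two natural hopes. Recursion might be manageable when components have very few exits. Or there might be a sequence of effective models whose answers converge to the value.

We show that both hopes fail at two exits, by determining the possible values. Call a real number \emph{liminf-computable} if it is the limit inferior of a computable sequence of rationals. For integer weights, the liminf payoff and unrestricted strategies, our main theorem (Thm.~\ref{thm:main}) states that
\[
\left\{\begin{array}{c}\text{values of recursive diagrams}\\ \text{with at most two exits}\end{array}\right\}
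=\left\{\begin{array}{c}\text{values of}\\ \text{pushdown MPGs}\end{array}\right\}
=\left\{\begin{array}{c}\text{liminf-computable}\\ \text{reals}\end{array}\right\}.
\]

There are two obstacles to realizing a prescribed value. First, we must control the game at all thresholds $\lambda$ near that value. Each step costs $\lambda$, so we cannot rely on the exact cancellation of long sums, as the usual undecidability proofs do. Second, a component with two exits learns only one number about its caller, namely the \emph{gap} between the worth of the two exits. Its result depends monotonically on this gap.

\begin{figure}[t]
\centering
\begin{tabular}{llll}
\toprule
layer & datum & operations & error per operation\\
\midrule
codes (\S\ref{sec:codes}) & integer $c$ & shift, halve, double, and, or & removed by rounding\\
levels (\S\ref{sec:levels}) & tower height $s$ & $\pm1$, $\min$, $\max$, staircases & $O(2^{-s})$\\
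gaps (\S\ref{sec:ineq}) & real $d$ & average, iteration, balance & a constant factor\\
\bottomrule
\end{tabular}
\caption{The three layers of the construction. Each is built from the one below.}
\label{fig:layers}
\end{figure}

We proceed in the three layers of Fig.~\ref{fig:layers}. At the bottom, recursion shrinks a gap by a constant factor, and iterating this takes its logarithm. A loop that \emph{balances} one component against the mirror image of another inverts the latter, and so gives exponentiation. All these operations are accurate only up to constant factors. In the middle layer we measure a gap by the height of a tower of exponentials, which makes the errors summable. In the top layer we compute with integers, and store a truth value about $c$ as the result $c-1$ or $c-2$. Any such function of $c$ is monotone.

Our contributions are the following.
\begin{enumerate}
\item A calculus of two-exit components that is valid for an interval of thresholds.
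\item An exact description of the values of pushdown MPGs, all of which are realized with two exits.
\item Consequences for two-exit diagrams: a value that is not computable from the halting problem, the impossibility of approximation in the limit, and the exact arithmetical complexity of comparing the value with $0$.
\end{enumerate}
We leave open which values arise with a single exit.

\myparagraph{Related Work}
The closest work is that of Chatterjee and Velner~\cite{CV17}. They prove that pushdown MPGs are undecidable under unrestricted (global) strategies, by a reduction from the universality of weighted automata. The states of the automaton play the role of exits. Abdulla et al.~\cite{AAHMKT14} prove undecidability for pushdown energy games. These results concern a single threshold, and do not say which numbers are values. Indeed, for max-plus automata the comparison problem is undecidable with $553$ states, and yet the associated asymptotic mean weight is always a computable real~\cite{DGM17,CD13}. We know of no published undecidability result for MPGs with two exits.

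Termination values of recursive stochastic games with several exits cannot be approximated~\cite{EY15}. That proof uses exact probabilities, which our games lack. Our averaging component replaces a coin by a bet. This idea is familiar from Richman games~\cite{LLPSU99} and game-theoretic probability~\cite{SV01}; here the bias of the coin depends on the threshold.

The liminf-computable reals form the class $\Sigma_2$ of Zheng and Weihrauch~\cite{ZW01}. Our theorem is in the spirit of the description of the entropies of multidimensional shifts of finite type by Hochman and Meyerovitch~\cite{HM10}. Its upper bound combines summaries of pushdown games~\cite{Wal01} with an iteration of energy conditions, similar to the one behind positionality proofs for infinite graphs~\cite{Ohl23}.

\myparagraph{Organization}
In \S\ref{sec:diagrams} we define recursive diagrams and the guarantees of their components. In \S\ref{sec:ineq} we give operations on components, with inequalities that compute their guarantees. In \S\ref{sec:discrete} we derive discrete computation from them. The main theorem is in \S\ref{sec:values}. The longer proofs are in the appendices.

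\myparagraph{Notations}
The maximizer is $\eve$ and the minimizer is $\adam$. Logarithms have base $2$. The prefixes of a play are finite; they include the empty one and, for a finite play, the play itself. For the arithmetical classes $\Sigma^0_n$ and $\Pi^0_n$, see~\cite{Soa87}.

\section{Recursive String Diagrams of Open Mean Payoff Games}
\label{sec:diagrams}

We define recursive diagrams in \S\ref{sec:recdef}. In \S\ref{sec:twoexits} we specialize to two exits.

\subsection{Recursive Diagrams and Pushdown Games}
\label{sec:recdef}

\begin{definition}[recursive diagram]
A \emph{recursive diagram} $\mathcal D$ is a finite set of \emph{components}, including a component $\Main$ without exits. A component has one entrance, finitely many exits, and a \emph{body}. The body is a finite graph of \emph{positions} and \emph{boxes} with the following data.
\begin{enumerate}
\item The entrance leads to a position, the \emph{initial} one.
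\item Each position $p$ has a role in $\{\eve,\adam\}$, a weight $w(p)\in\mathbb Z$, and at least one successor. A successor is a position, a box or an exit.
\item Each box is labelled by a component $B$ of $\mathcal D$, and names a \emph{return position} for each exit of $B$.
\end{enumerate}
We call $\mathcal D$ a \emph{two-exit diagram} if each component has at most two exits.
\end{definition}

A body is thus a string diagram of rightward open MPGs~\cite{WEAH23} in which components occur as variables. The game of a component is obtained by substituting bodies for boxes indefinitely. The game of $\mathcal D$ is that of $\Main$.

\begin{definition}[value]
The \emph{payoff} of an infinite play with weights $w_1,w_2,\dotsc$ is $\liminf_n\frac1n\sum_{j\le n}w_j$. Strategies may depend on the whole history. The \emph{value} $\val$ of a game is the supremum, over strategies of $\eve$, of the infimum of the payoffs of the plays consistent with the strategy.
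\end{definition}

\begin{definition}[pushdown MPG]
A \emph{pushdown MPG} has a finite set $Q$ of states with roles, a finite stack alphabet $\Gamma$, and finitely many rules $q\gamma\to q'v$ with $v\in\Gamma^*$. Each rule has an integer weight and allows the moves $q\gamma u\to q'vu$ for $u\in\Gamma^*$. Every pair $q\gamma$ has a rule. Play starts at $q_0\bot$, and the bottom symbol $\bot$ is never removed.
\end{definition}

The game of a recursive diagram is a pushdown MPG: the states are the positions, and the stack lists the boxes that have been entered and not left. Each move pushes or pops at most one box, so every call and every return takes time.

\subsection{Components with Two Exits}
\label{sec:twoexits}

Apart from $\Main$, all components that we build have two exits, $\hi$ and $\lo$. We write bodies as terms. Each term denotes a position, and the whole term is the initial position.
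\begin{itemize}
\item $h$ and $l$ are two positions of weight $0$, leading to $\hi$ and $\lo$ respectively.
\item $w\cdot t$ is a position of weight $w$ with successor $t$.
\item $t_1\vee\dots\vee t_k$ is an $\eve$-position of weight $0$ with successors $t_1,\dots,t_k$. With $\wedge$ in place of $\vee$, it is a $\adam$-position.
\item $B(t_1,t_2)$ is a position of weight $0$ followed by a box labelled $B$. The box returns to $t_1$ from $\hi$ and to $t_2$ from $\lo$.
\item $\mu u.\,t$ is a position $u$ of weight $0$ with successor $t$, where $u$ may occur in $t$. This is the trace operator of string diagrams.
\end{itemize}

Fix a threshold $\lambda\in[-1,1]$. The \emph{gain} of a finite sequence of positions is the sum of $w(p)-\lambda$ over its members.

\begin{definition}[guarantees]
\label{def:guarantee}
Let $A$ be a component and $d,y\in\mathbb R$.
\begin{itemize}
\item $A(d)\succeq_\lambda y$ means that $\eve$ has a strategy in $A$ under which every prefix has gain at least $y-d$, and every play leaving by $\lo$ has gain at least $y$.
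\item $A(d)\preceq_\lambda y$ means that $\adam$ has a strategy in $A$ under which every prefix has gain at most $y$, and every play leaving by $\hi$ has gain at most $y-d$.
\end{itemize}
We call $d$ the \emph{gap}, and omit $\lambda$ when it is fixed.
\end{definition}

To read this, imagine that $\eve$ receives a bonus $d$ at $\hi$ and $0$ at $\lo$. Then $y$ bounds the gain plus the bonus. The conditions on prefixes control plays that never leave $A$, and temporary losses in those that do.

The empty prefix shows that $A(d)\succeq y$ implies $y\le d$, and that $A(d)\preceq y$ implies $y\ge0$. The relation $\succeq$ is preserved by increasing $d$ or decreasing $y$, and $\preceq$ by decreasing $d$ or increasing $y$. We use this monotonicity without comment.

The \emph{mirror} $A^\dagger$ is obtained by negating all weights, exchanging the roles, and exchanging $\hi$ with $\lo$, in $A$ and in copies of all components on which it depends. By Def.~\ref{def:guarantee},
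\begin{equation}
\label{eq:mirror}
A(d)\preceq_{-\lambda}y\iff A^\dagger(d)\succeq_\lambda d-y,
\qquad
A(d)\succeq_{-\lambda}y\iff A^\dagger(d)\preceq_\lambda d-y.
\end{equation}

Guarantees can be checked locally.

\begin{lemma}[labelling]
\label{lem:label}
Let $d\ge0$. Let $\varphi$ label the positions and boxes of the body of $A$ by elements of $[-\infty,d]$, and put $\varphi(\hi)=d$ and $\varphi(\lo)=0$. Suppose that the initial position has a finite label $y$, and that the following hold.
\begin{enumerate}
\item If a position $p$ has a finite label, then $\varphi(p)\le w(p)-\lambda+\varphi(p')$ for some successor $p'$ if $p$ belongs to $\eve$, and for all successors $p'$ if it belongs to $\adam$.
\item If a box $b$ for $B$ has a finite label, then so do its return positions $p_1$ (from $\hi$) and $p_2$ (from $\lo$), and $B\big(\varphi(p_1)-\varphi(p_2)\big)\succeq\varphi(b)-\varphi(p_2)$.
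\end{enumerate}
Then $A(d)\succeq y$. Dually, $A(d)\preceq y$ follows from labels in $[0,\infty]$, with the inequalities reversed and the players exchanged. Both statements also hold after some boxes have been replaced by bodies.
\end{lemma}

\begin{proof}
Player $\eve$ maintains that, on arrival at any node $v$, the gain so far is at least $y-\varphi(v)\ge y-d$. Condition~1 preserves this at positions. In a box she uses the strategy of condition~2. The gain then stays at least $y-\varphi(p_1)\ge y-d$, and is at least $y-\varphi(p_2)$ on a return to $p_2$. At $\lo$ the invariant gives gain at least $y$. The dual statement follows by~\eqref{eq:mirror}.
\end{proof}

\section{Decomposition Inequalities for Two-Exit Components}
\label{sec:ineq}

This section is the bottom layer of Fig.~\ref{fig:layers}. We put
\[
\theta\defeq\tfrac12-\tfrac\lambda6\in[\tfrac13,\tfrac23],\qquad g_\lambda\defeq10-5\lambda\in[5,15].
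\]

\begin{definition}[operations on components]
For components $A,B,A_i$ and an integer $w\ge0$, we define components by the following bodies.
\begin{align*}
\Id&=h, & \Const_w&=w\cdot l,\\
\textstyle\bigvee_iA_i&=A_1(h,l)\vee\dots\vee A_k(h,l), & \textstyle\bigwedge_iA_i&=A_1(h,l)\wedge\dots\wedge A_k(h,l),\\
A\circ B&=A(B(h,l),\,l), & \Avg&=(h\vee l)\wedge 5\cdot\Avg((-20)\cdot h,\,10\cdot l),\\
A/B&=\mu u.\,\Avg\big(A(h,u),\,B^\dagger(u,l)\big), & \It_A&=l\vee\big(h\wedge\It_A(A(h,l),\,10\cdot l)\big).
\end{align*}
\end{definition}

\begin{proposition}[inequalities for $\vee$, $\wedge$ and $\circ$]
\label{prop:basic}
Let $d\ge0$.
\begin{enumerate}
\item $\Id(d)\succeq d-1$ and $\Id(d)\preceq d+1$. Also $\Const_w(d)\preceq w+2$, and $\Const_w(d)\succeq w-2$ if $w-2\le d$.
\item If $A_i(d)\succeq y$ for some $i$, then $(\bigvee_iA_i)(d)\succeq y-3$. If $A_i(d)\preceq y$ for all $i$, then $(\bigvee_iA_i)(d)\preceq y+3$. The same holds for $\bigwedge$, with ``some'' and ``all'' exchanged.
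\item If $B(d)\succeq z+1$ and $A(z)\succeq y$, then $(A\circ B)(d)\succeq y-2$. If $B(d)\preceq z-1$ and $A(z)\preceq y$, then $(A\circ B)(d)\preceq y+2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\succeq$, apply Lem.~\ref{lem:label} with $\varphi(h)=d-1$ and $\varphi(l)=-1$. Label the boxes by the assumed guarantees, and work backwards, adding $w(p)-1$ at each position $p$. Unused branches get $-\infty$. For $\preceq$, use $\varphi(h)=d+1$, $\varphi(l)=1$ and $w(p)+1$.
\end{proof}

\begin{proposition}[inequalities for the average]
\label{prop:avg}
For $d\ge0$, we have $\Avg(d)\succeq\theta d-30$ and $\Avg(d)\preceq\theta d+30$.
\end{proposition}

Intuitively, $\adam$ names a stake by the depth of the recursion, and $\eve$ chooses a side of the bet.

\begin{proof}
Suppose that $\adam$ makes $n$ recursive calls before $\eve$ chooses $h$ or $l$. Each call takes five steps, counting the return. So the play leaves by $\hi$ with gain $-30(1-\theta)n-3\lambda$, or by $\lo$ with gain $30\theta n-3\lambda$. Each call gains $5-3\lambda>0$ on the way down. On the way back it gains $10-2\lambda>0$ towards $\lo$, and $-20-2\lambda<0$ towards $\hi$. Hence, up to an error of $4$, the gain of every prefix lies between $\min(0,\text{final gain})$ and $30\theta n$. If $\adam$ descends forever, all prefixes have gain at least $-1$.

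Now $\eve$ chooses $l$ if $30n\ge d$, and $h$ otherwise. Player $\adam$ chooses $n=\lceil d/30\rceil$.
\end{proof}

The component $\It_A$ counts how many applications of $A$ exhaust the gap. The proof of the next statement is in Appendix~\ref{app:iter}.

\begin{proposition}[inequalities for iteration]
\label{prop:iter}
Let $d_0,\dots,d_n\ge0$.
\begin{enumerate}
\item If $A(d_j)\succeq d_{j+1}+20$ for all $j<n$, then $\It_A(d_0)\succeq g_\lambda n-2$.
\item If $A(d_j)\preceq d_{j+1}$ for all $j<n$, then $\It_A(d_0)\preceq g_\lambda n+d_n+3$.
\end{enumerate}
\end{proposition}

\begin{corollary}[logarithm]
\label{cor:log}
Let $\Log\defeq\It_\Avg$. For $d\ge2^{60}$, we have $\Log(d)\succeq\log d$ and $\Log(d)\preceq32\log d$.
\end{corollary}

\begin{proof}
For the first claim take $d_j=4^{-j}d$ and $n=\lceil\frac14\log d\rceil$. For $j<n$ we have $d_j\ge600$, so $d_j/3-30\ge d_{j+1}+20$. For the second take $d_j=90+(2/3)^jd$ and $n=\lceil2\log d\rceil$, so that $d_n\le91$.
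\end{proof}

The \emph{balance} $A/B$ is what lets us work with only two exits. Its loop position $u$ cuts the gap into an upper part, passed to $A$, and a lower part, passed to $B^\dagger$. Its worth is roughly the $y$ at which the result of $B$ on $y$ matches the result of $A$ on $d-y$.

\begin{proposition}[inequalities for the balance]
\label{prop:bal}
Let $d\ge0$.
\begin{enumerate}
\item If $A(d-y-1)\succeq_\lambda a$, $B(y+1)\preceq_{-\lambda}b$ and $\theta a-(1-\theta)b\ge33$, then $(A/B)(d)\succeq_\lambda y$.
\item If $A(d-y+1)\preceq_\lambda a$, $B(y-1)\succeq_{-\lambda}b$ and $\theta a-(1-\theta)b\le-33$, then $(A/B)(d)\preceq_\lambda y$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Here $b\ge0$ and $0<a\le d-y-1$. Label $h,l,u$ by $d-1,-1,y$. Using~\eqref{eq:mirror}, label the boxes for $A$ and $B^\dagger$ by $y+a$ and $y-b$, and the positions before them by one less. By Prop.~\ref{prop:avg} with gap $a+b$, the box for $\Avg$ may be labelled
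\[
(y-b-1)+\theta(a+b)-30\ \ge\ y+2.
\]
Label the position before it by $y+1$. All labels are at most $d$, and Lem.~\ref{lem:label} applies.

(2) Here $a\ge0$ and $0<b\le y-1$. Label $h,l,u$ by $d+1,1,y$, the two inner boxes by $y+a$ and $y-b$, and the positions before them by one more. The box for $\Avg$ gets $(y-b+1)+\theta(a+b)+30\le y-2$, and the position before it gets $y-1$. All labels are nonnegative.
\end{proof}

\section{Levels, Codes and Predicates}
\label{sec:discrete}

We now build the upper two layers of Fig.~\ref{fig:layers}. All guarantees in this section hold for every $\lambda\in[-1,1]$. The strategies may depend on $\lambda$, but the components do not.

\subsection{Levels and Staircases}
\label{sec:levels}

Let $\eta_k\defeq2^{-k}/1000$ for $k\in\mathbb N$. We fix an increasing function $\tau\colon[-1,\infty)\to[2^{60},\infty)$, integer-valued at integers, such that $\tau(s+1)=2^{\tau(s)}$ and
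\begin{equation}
\label{eq:scale}
\tau(s+\eta_k)\ge100\,\tau(s),\qquad \tau(s-\eta_k)\le\tau(s)/100\qquad\text{whenever }s\ge k\ge0.
\end{equation}
To obtain it, let $\tau_0(s)=s+1$ on $[0,1]$ and $\tau_0(s+1)=2^{\tau_0(s)}$. Away from the integers, $\tau_0'(s+1)=\ln2\cdot\tau_0(s+1)\tau_0'(s)$. So the derivative of $\log\tau_0(s)=\tau_0(s-1)$ grows faster than any exponential, and $\tau(s)=\tau_0(s+s_0)$ works for a large integer $s_0$.

\begin{definition}[guarantees on levels]
We write $A[s]\succeq t$ if $A(\tau(s))\succeq_\lambda\tau(t)$ for all $\lambda\in[-1,1]$, and likewise for $\preceq$. We call $s$ and $t$ \emph{levels}. We put $\Cn_t\defeq\Const_{\lceil\tau(t)\rceil}$, $\Log^0\defeq\Id$, $\Log^1\defeq\Log$, and $\Log^{b+1}\defeq\Log\circ\Log^b$ for $b\ge1$.
\end{definition}

\begin{lemma}[rules for levels]
\label{lem:rules}
Let $k\in\mathbb N$, $\eta=\eta_k$, and $r,s,t\ge k$.
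\begin{enumerate}
\item[\textup{(a)}] $\Cn_t[s]\preceq t+\eta$. If $s\ge t$, then $\Cn_t[s]\succeq t-\eta$.
\item[\textup{(b)}] $\Log^b[t+b]\succeq t-\eta$ and $\Log^b[t+b]\preceq t+\eta$, for all $b\in\mathbb N$.
\item[\textup{(c)}] If some $A_i[s]\succeq t$, then $(\bigvee_iA_i)[s]\succeq t-\eta$. If all $A_i[s]\preceq t$, then $(\bigvee_iA_i)[s]\preceq t+\eta$. The same holds for $\bigwedge$, with ``some'' and ``all'' exchanged.
\item[\textup{(d)}] If $B[s]\succeq r+\eta$ and $A[r]\succeq t$, then $(A\circ B)[s]\succeq t-\eta$.\\
If $B[s]\preceq r-\eta$ and $A[r]\preceq t$, then $(A\circ B)[s]\preceq t+\eta$.
\item[\textup{(e)}] If $A[s-\eta]\succeq r+\eta$, $B[t]\preceq r$ and $t\le s-\eta$, then $(A/B)[s]\succeq t-\eta$.\\
If $A[s]\preceq r-\eta$ and $B[t]\succeq r$, then $(A/B)[s]\preceq t+\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items (a), (c) and (d) follow from Prop.~\ref{prop:basic} and~\eqref{eq:scale}.

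For (b), induction on $b$ gives $\Log^b(\tau(t+b))\succeq\tau(t)/2$ and $\Log^b(\tau(t+b))\preceq64\tau(t)$. The step uses Cor.~\ref{cor:log}, Prop.~\ref{prop:basic}, and
\[
\log\big(\tau(t+1)/2-1\big)-2\ge\tau(t)/2,\qquad 32\log\big(64\tau(t+1)+1\big)+2\le64\tau(t).
\]

For (e), apply Prop.~\ref{prop:bal} with $d=\tau(s)$ and $b=\tau(r)$. In the first case take $y=\tau(t)-1$ and $a=\tau(r+\eta)\ge100b$; then $d-y-1=\tau(s)-\tau(t)\ge\tau(s-\eta)$. In the second take $y=\tau(t)+1$ and $a=\tau(r-\eta)\le b/100$.
\end{proof}

So $\Log$ subtracts one from a level, and $A/\Log$ adds one to the result of $A$. Since the errors $\eta_k$ are summable, we can use these operations in a recursion of unbounded depth.

\begin{proposition}[staircases]
\label{prop:stair}
For integers $a,b\ge1$ and $o\in\{1,\frac32\}$, define $S=\St_{a,b,o}$ recursively by
\[
S=\Log^a\wedge\Big(\big(\Cn_o\vee(S\circ\Log^b)\big)\big/\Log\Big).
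\]
Then, for all $j\in\mathbb N$,
\[
S[a+jb]\preceq o+j+\tfrac1{50}\qquad\text{and}\qquad S[a+jb+3]\succeq o+j+1-\tfrac1{50}.
\]
\end{proposition}

See Appendix~\ref{app:stair} for the proof. The result of $S$ rises by one just after each level $a+jb$, and is almost constant in between. We use these plateaus to correct errors.

\subsection{Codes and Predicates}
\label{sec:codes}

The \emph{code} of an integer $c\ge-9$ is the level $\code c\defeq100(c+10)$. From now on we use Lem.~\ref{lem:rules} only with $k=0$.

\begin{lemma}[rounding]
\label{lem:round}
Let $f(z)=p\lfloor z/q\rfloor+e$, where $p,q\in\{1,2\}$ and $e\in\{-2,\dots,2\}$. For a component $A$, let
\[
\Rd_f(A)\defeq(S\circ A)/S',\quad\text{where } S=\St_{\code{-2q}-50,\;100q,\;1}\ \text{ and }\ S'=\St_{\code{e-2p},\;100p,\;3/2}.
\]
Let $z\ge-2$ be an integer and $s\ge1$.
\begin{enumerate}
\item If $A[s-1]\succeq\code z-40$, then $\Rd_f(A)[s]\succeq\min(\code{f(z)},s)-2$.
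\item If $A[s]\preceq\code z+40$, then $\Rd_f(A)[s]\preceq\code{f(z)}+4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i=\lfloor z/q\rfloor\ge-2$. Prop.~\ref{prop:stair}, with $j=i+2$ and $j=i+3$, gives
\begin{align*}
S[\code{qi}-47]&\succeq i+3.98, & S[\code{q(i+1)}-50]&\preceq i+4.02,\\
S'[\code{f(z)}]&\preceq i+3.52, & S'[\code{f(z)}+3]&\succeq i+4.48.
\end{align*}
In case~1, rule (d) gives $(S\circ A)[s-1]\succeq i+3.9$. Apply (e) with $r=i+3.52$ and $t=\min(\code{f(z)},s)-1$. In case~2, rule (d) gives $(S\circ A)[s]\preceq i+4.1$. Apply (e) with $r=i+4.48$ and $t=\code{f(z)}+3$.
\end{proof}

We abbreviate $\Rd_f(\Id)$ to $\Rd_f$. For $c\ge0$ the lemma gives
\begin{equation}
\label{eq:pointer}
\Rd_f[\code c-20]\succeq\code{\min(f(c),c-1)}-2,\qquad \Rd_f[\code c+20]\preceq\code{f(c)}+4.
\end{equation}

\begin{definition}[predicates]
Let $c\in\mathbb N$. A component $P$ is \emph{true at $c$} if $P[\code c-10]\succeq\code{c-1}-5$. It is \emph{false at $c$} if $P[\code c+10]\preceq\code{c-2}+5$. We say \emph{strongly} true or false if $5$ can be replaced by $4$.
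\end{definition}

\begin{definition}[halving recurrence]
A \emph{halving recurrence} consists of a finite alphabet $\Sigma$, a letter $x_0\in\Sigma$ and a map $\Phi\colon\Sigma^2\to\Sigma$. It defines a sequence by $x_c=\Phi(x_{c-1},x_{\lfloor c/2\rfloor})$ for $c\ge1$.
\end{definition}

\begin{proposition}[components for recurrences]
\label{prop:pred}
From a halving recurrence one can compute components $P_a$, for $a\in\Sigma$, such that for all $c\in\mathbb N$, $P_a$ is true at $c$ if $x_c=a$, and false at $c$ otherwise.
\end{proposition}

\begin{proof}
For a component $P$, let
\[
\mathsf{Prev}(P)\defeq\Rd_{z+1}(P\circ\Rd_{z-1}),\qquad
\mathsf{Half}(P)\defeq\Rd_{2z+2}(P\circ\Rd_{\lfloor z/2\rfloor}).
\]
Both have the form $\Rd_f(P\circ\Rd_{f'})$. For $c\ge1$, the number $c'=f'(c)$ satisfies
\[
0\le c'\le c-1,\qquad f(c'-1)\ge c-1,\qquad f(c'-2)\le c-2.
\]
If $P$ is true at $c'$, then \eqref{eq:pointer} and rule (d) give $(P\circ\Rd_{f'})[\code c-11]\succeq\code{c'-1}-6$. By Lem.~\ref{lem:round}, $\Rd_f(P\circ\Rd_{f'})$ is then strongly true at $c$. If $P$ is false at $c'$, we get $(P\circ\Rd_{f'})[\code c+10]\preceq\code{c'-2}+6$, and $\Rd_f(P\circ\Rd_{f'})$ is strongly false at $c$.

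By rule (a), $\Cn_{\code{-1}}$ is strongly true at $0$ and strongly false at every $c\ge1$, while $\Cn_{\code{-2}}$ is strongly false everywhere. By~\eqref{eq:pointer}, $\Rd_{2z-2}$ is strongly false at $0$ and strongly true at every $c\ge1$. Define, by mutual recursion,
\[
Q_a=\Cn_{\code{-2}}\vee\bigvee_{\Phi(a_1,a_2)=a}\big(\mathsf{Prev}(P_{a_1})\wedge\mathsf{Half}(P_{a_2})\big),
\qquad
P_a=\begin{cases}\Cn_{\code{-1}}\vee Q_a&\text{if }a=x_0,\\ \Rd_{2z-2}\wedge Q_a&\text{otherwise.}\end{cases}
\]
The claim follows by induction on $c$ and rule (c). At $c=0$ the first operand of $P_a$ decides, and nothing is needed of $Q_a$. The nested connectives lose at most $4\eta_0<1$ in total.
\end{proof}

Halving recurrences can run a counter machine and display its output as a frequency. This is proved in Appendix~\ref{app:density}.

\begin{proposition}[frequencies of recurrences]
\label{prop:density}
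From a program for a sequence of rationals $\rho_i\in[0,1)$, one can compute a halving recurrence and a set of \emph{marked} letters with the following properties. The letter $x_c$ is marked only for even $c$. The number $m(c)$ of marked letters among $x_0,\dots,x_c$ satisfies $\limsup_c m(c)/c=\frac12\limsup_i\rho_i$.
\end{proposition}

\section{Values of Recursive Diagrams}
\label{sec:values}

We first turn a frequency into a value. We then bound the values of arbitrary pushdown MPGs, and combine the two results.

\subsection{Values of Two-Exit Diagrams}

\begin{theorem}[realization]
\label{thm:real}
From a program for a sequence of rationals $\alpha_i\in[-\frac13,0]$, one can compute a two-exit diagram of value $\alpha\defeq\liminf_i\alpha_i$. Its weights lie in a finite set that does not depend on the program.
\end{theorem}

The game is played in rounds. In each round, $\eve$ names a number and $\adam$ names a number at least as large. This pair of choices accounts for the limit inferior. A balance then compares the threshold with the frequency found at the chosen scale.

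\begin{proof}
\emph{Counting.} Let
\[
\kappa(\lambda)\defeq\frac{(1-\theta)\,g_{-\lambda}}{\theta\,g_\lambda}=\frac{(3+\lambda)(2+\lambda)}{(3-\lambda)(2-\lambda)}.
\]
This function is continuous and strictly increasing on $[-1,1]$, and maps $[-\frac13,0]$ onto $[\frac47,1]$. Apply Prop.~\ref{prop:density} to $\rho_i=2-2\kappa(\alpha_i)$, and let $P_a$ be given by Prop.~\ref{prop:pred}.

Put $c^-\defeq c-2$ if $x_c$ is marked, and $c^-\defeq c-1$ otherwise. Let $n(c)$ be the number of steps $c\mapsto c^-$ that lead from $c$ to a negative number. These steps visit every even number in $[0,c]$, so $n(c)=c-m(c)+O(1)$. Hence
\begin{equation}
\label{eq:count}
\liminf_c n(c)/c=\kappa(\alpha),\qquad n(c+2)=n(c)+O(1).
\end{equation}
Let $G\defeq\Rd_{z-2}\vee\big(\Rd_{z-1}\wedge\bigvee_{a\text{ unmarked}}P_a\big)$ and $H\defeq\Rd_{z-1}$. By~\eqref{eq:pointer} and rule (c),
\[
G[\code c-10]\succeq\code{c^-}-6,\qquad G[\code c+10]\preceq\code{c^-}+6\qquad(c\ge0).
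\]
The same holds for $H$, with $c-1$ in place of $c^-$.

Apply Prop.~\ref{prop:iter}(1) to the gaps $\tau(\code{c_j}-10)$, where $c_0=c$ and $c_{j+1}=c_j^-$. Apply Prop.~\ref{prop:iter}(2) to the gaps $\tau(\code{c_j}+10)$, now starting from $c_0=c+2$. For all $\lambda\in[-1,1]$ and all $x$ with $\tau(\code c)\le x\le\tau(\code{c+2})$, we obtain
\begin{equation}
\label{eq:itG}
\It_G(x)\succeq_\lambda g_\lambda n(c)-O(1),\qquad \It_G(x)\preceq_\lambda g_\lambda n(c)+O(1).
\end{equation}
The same holds for $\It_H$, with $c$ in place of $n(c)$. The constants do not depend on $c$, $x$ or $\lambda$.

\emph{The diagram.} Let $Z\defeq\It_G/\It_H$ and
\begin{align*}
\Main&=\mu u.\,X(u,u),\\
X&=Y(h,l)\vee(-10)\cdot X(20\cdot h,\;0\cdot l),\\
Y&=Z(h,l)\wedge20\cdot Y((-10)\cdot h,\;(-30)\cdot l).
\end{align*}
The diagram consists of these components, the finitely many on which they depend, and the mirrors that these require. Its set of weights is contained in a fixed finite set.

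A \emph{round} runs from one visit to the initial position of $\Main$ to the next. In a round, $\eve$ makes $N_1$ recursive calls of $X$, then $\adam$ makes $N_2$ recursive calls of $Y$, and then $Z$ is played. After $Z$ the play returns without further choices. Let $N=N_1+N_2$. Each recursive call takes five steps, and there are eight other steps outside $Z$. So the gain outside $Z$ is
\[
20N-y_N\ \text{ if $Z$ is left by $\hi$},\qquad -y_N\ \text{ if $Z$ is left by $\lo$},
\]
where $y_N\defeq(10+5\lambda)N+8\lambda$. Thus a strategy for $Z(20N)\succeq y_N$ makes the gain of a completed round nonnegative. A strategy for $Z(20N)\preceq y_N$ makes it nonpositive.

For large $N$, let $c$ satisfy $\tau(\code c)\le N<\tau(\code{c+1})$. The numbers $y_N\pm1$ and $20N-y_N\pm1$ lie in $[N,20N]$, so~\eqref{eq:itG} applies to them. In either part of Prop.~\ref{prop:bal} we may therefore choose $a$ and $b$ with
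\begin{equation}
\label{eq:drift}
\theta a-(1-\theta)b=\theta g_\lambda\big(n(c)-\kappa(\lambda)\,c\big)+O(1).
\end{equation}

\emph{The case $-1\le\lambda<\alpha$.} By~\eqref{eq:count}, the quantity~\eqref{eq:drift} tends to $+\infty$. So $Z(20N)\succeq y_N$ for all $N$ from some $N_0$ on. In each round, $\eve$ chooses $N_1=N_0$ and uses this guarantee in $Z$. Completed rounds have nonnegative gain.

We also need a lower bound on the gain within a round that is independent of $N_2$. Before $Z$ there is such a bound, because each call of $Y$ gains $20-3\lambda>0$ on the way down. Each call of $Y$ loses on the way back, so every final segment of either return path gains at most $22N_0+2$. Inside $Z$, the condition on prefixes in Def.~\ref{def:guarantee} says that the gain so far, plus the gain of the return path from $\hi$, is nonnegative. After $Z$, the gain so far plus the gain of the rest of the round is nonnegative. In both situations the gain so far is at least $-22N_0-2$.

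So the gains of all prefixes of the play are bounded below, whether or not every round is completed. Hence $\val\ge\lambda$.

\emph{The case $\alpha<\lambda\le1$.} By~\eqref{eq:count}, the quantity~\eqref{eq:drift} is at most $-33$ for infinitely many $c$. So $Z(20N)\preceq y_N$ for arbitrarily large $N$. In each round, $\adam$ chooses $N_2$ so that $N$ has this property, and uses the guarantee in $Z$. Completed rounds have nonpositive gain. A round that is not completed either descends forever in $X$, losing at each call, or stays in $Z$, where the gain is bounded above. In all cases the gain is bounded above along infinitely many prefixes. Hence $\val\le\lambda$.
\end{proof}

\subsection{Values of Pushdown Games}

No other values can occur, whatever the number of exits. The next two statements are proved in Appendix~\ref{app:upper}.

\begin{proposition}[upper bound]
\label{prop:upper}
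The value of a pushdown MPG is the supremum of a $\Sigma^0_2$ set of rationals, uniformly in the game.
\end{proposition}

\begin{lemma}[cf.~\cite{ZW01}]
\label{lem:liminf}
If a nonempty $\Sigma^0_2$ set of rationals is bounded above, then its supremum is liminf-computable. A program for the sequence can be computed from a definition of the set and a rational lower bound on the supremum.
\end{lemma}

We can now state the main theorem.

\begin{theorem}[values of recursive diagrams]
\label{thm:main}
For a real number $\alpha$, the following are equivalent.
\begin{enumerate}
\item $\alpha$ is the value of a two-exit diagram.
\item $\alpha$ is the value of a pushdown MPG.
\item $\alpha$ is liminf-computable.
\end{enumerate}
Moreover, from any pushdown MPG one can compute a two-exit diagram with the same value.
\end{theorem}

\begin{proof}
We noted (1)$\Rightarrow$(2) in \S\ref{sec:recdef}. Prop.~\ref{prop:upper} and Lem.~\ref{lem:liminf} give (2)$\Rightarrow$(3).

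For (3)$\Rightarrow$(1), let $\alpha=\liminf_i\alpha_i$, and take a positive integer $M\ge|\alpha|$. Truncating the $\alpha_i$ to $[-M,M]$ preserves the limit inferior. Apply Thm.~\ref{thm:real} to $(\alpha_i-M)/(6M)$, and replace each weight $w$ by $6Mw+M$.

For the last claim, any positive bound on the absolute weights of the given game serves as $M$.
\end{proof}

\begin{corollary}[limits of effective semantics]
\label{cor:limits}
The following hold for two-exit diagrams.
\begin{enumerate}
\item Some diagram has a value that is not computable with an oracle for the halting problem.
\item Distinguishing $\val=1$ from $\val=-1$ is $\Sigma^0_2$-hard, even for weights in a fixed finite set.
\item There is no computable rational-valued function $E$ such that, for every diagram $\mathcal D$, we have $|E(\mathcal D,t)-\val(\mathcal D)|<1$ for all sufficiently large $t$.
\item The problem $\val>0$ is $\Sigma^0_2$-complete, and the problem $\val\ge0$ is $\Pi^0_3$-complete.
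\end{enumerate}
\end{corollary}

\begin{proof}
Let $W_e$ be the $e$-th computably enumerable set. The set $\mathrm{Fin}=\{e\mid W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete~\cite{Soa87}.

(1) The number $\sum_{e\in\mathrm{Fin}}4^{-e}$ is liminf-computable by Lem.~\ref{lem:liminf}, and $\mathrm{Fin}$ can be computed from it.

(2) Let $\alpha_i=-1$ if $W_e$ receives a new element at stage $i$, and $\alpha_i=1$ otherwise. Use the construction above with $M=1$.

(3) By (2), the sign of $E$ would compute $\mathrm{Fin}$ in the limit, so $\mathrm{Fin}$ would be $\Pi^0_2$.

(4) Membership follows from Prop.~\ref{prop:upper}, and $\Sigma^0_2$-hardness from (2). A $\Pi^0_3$ statement can be written as ``$e_k\in\mathrm{Fin}$ for all $k\ge1$'', with $k\mapsto e_k$ computable. Let $\alpha_i=-1/k$ for the least $k\le i$ such that $W_{e_k}$ receives a new element at stage $i$, and $\alpha_i=0$ if there is none. The statement holds if and only if $\liminf_i\alpha_i\ge0$.
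\end{proof}

Item~3 settles the two hopes of the introduction. Given any computable sequence of effective models that interpret recursion, let $E(\mathcal D,t)$ be the estimate of the $t$-th model. These estimates fail to converge to the value of some two-exit diagram.

\appendix

\section{Proof of Prop.~\ref{prop:iter}}
\label{app:iter}

Unfold the recursive box of $\It_A$ to depth $n$. In the copy at depth $j$, let $v_j$ be the initial position, and let $h_j,l_j$ be the positions $h,l$. Then:
\begin{itemize}
\item the path from $v_j$ to $v_{j+1}$ gains $-3\lambda$, and on it $\eve$ may turn to $l_j$ and $\adam$ may turn to $h_j$;
\item the path from $l_{j+1}$ to $l_j$ gains $10-2\lambda$;
\item the path from $h_{j+1}$ gains $-2\lambda$ and enters a box for $A$, which returns to $h_j$ or $l_j$.
\end{itemize}
We give labels for $v_j,h_j,l_j$ with $j\le n$. A position $p'$ inside one of these paths gets $\varphi(p')=\varphi(p)-w(p)+\lambda$, where $p$ precedes it.

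(1) The hypothesis implies $d_j\ge d_{j+1}+20$, so $d_j\ge20(n-j)$. Put
\[
\varphi(l_j)=-1+(10-2\lambda)j,\qquad \varphi(h_j)=\varphi(l_j)+d_j,\qquad \varphi(v_j)=\varphi(l_j)+g_\lambda(n-j)-1.
\]
The box for $A$ at depth $j<n$ gets $\varphi(l_j)+d_{j+1}+20$, which is at least $\varphi(h_{j+1})+2\lambda$. For $j<n$ we have $\varphi(v_j)=\varphi(v_{j+1})-3\lambda$. The turn to $h_j$ is covered, because $g_\lambda(n-j)+1\le d_j$ gives $\varphi(v_j)+2\lambda\le\varphi(h_j)$. At $v_n$, player $\eve$ turns to $l_n$. The labels $\varphi(h_j)$ decrease from $d_0-1$, and so all labels are at most $d_0$. Lem.~\ref{lem:label} gives the guarantee $\varphi(v_0)=g_\lambda n-2$.

(2) Put
\[
\varphi(l_j)=1+(10-2\lambda)j,\qquad \varphi(h_j)=\varphi(l_j)+d_j,\qquad \varphi(v_j)=\varphi(l_j)+g_\lambda(n-j)+d_n+2.
\]
The box at depth $j<n$ gets $\varphi(l_j)+d_{j+1}$, which is at most $\varphi(h_{j+1})+2\lambda$. Again $\varphi(v_j)=\varphi(v_{j+1})-3\lambda$. The turn to $l_j$ is covered, because $\varphi(v_j)\ge\varphi(l_j)+2$. At depth $n$, player $\adam$ turns to $h_n$, and $\varphi(v_n)=\varphi(h_n)+2$. All labels are nonnegative. Lem.~\ref{lem:label} gives the guarantee $\varphi(v_0)=g_\lambda n+d_n+3$. \qed

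\section{Proof of Prop.~\ref{prop:stair}}
\label{app:stair}

Let $A\defeq\Cn_o\vee(S\circ\Log^b)$, so that $S=\Log^a\wedge(A/\Log)$. Put $s_j\defeq a+o+jb$ and $\delta_j\defeq10(\eta_0+\dots+\eta_j)<\frac1{50}$, with $\delta_{-1}=0$. Since $a+jb\le s_j-\delta_j$ and $s_j+1+\delta_j\le a+jb+3$, it suffices to show
\[
S[s_j-\delta_j]\preceq o+j+\delta_j,\qquad S[s_j+1+\delta_j]\succeq o+j+1-\delta_j.
\]
We use induction on $j$. Write $\eta=\eta_j$ and $\delta=\delta_{j-1}$, so that $\delta_j=\delta+10\eta$. We use rule (a) of Lem.~\ref{lem:rules} with $k=0$, and the other rules with $k=j$. The levels to which the latter are applied are at least $j$.

\emph{Upper bound.} For $j=0$, rules (b) and (c) give $S[a+o]\preceq o+2\eta$. Let $j\ge1$ and $s=s_j-\delta_j$. By (b), $\Log^b[s]\preceq s_{j-1}-\delta-9\eta$. By (d) and the induction hypothesis,
\[
(S\circ\Log^b)[s]\preceq o+j-1+\delta+\eta.
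\]
The same bound holds for $\Cn_o$, as $\eta_0\le\delta$. So $A[s]\preceq o+j-1+\delta+2\eta$. For $t=o+j+\delta+4\eta$, rule (b) gives $\Log[t]\succeq o+j-1+\delta+3\eta$. Now (e) gives $(A/\Log)[s]\preceq t+\eta$, and (c) gives $S[s]\preceq t+2\eta\le o+j+\delta_j$.

\emph{Lower bound.} Let $s=s_j+1+\delta_j$. We first show
\[
A[s-\eta]\succeq o+j-\delta-2\eta.
\]
For $j=0$ this follows from (a) and (c). For $j\ge1$, rule (b) gives $\Log^b[s-\eta]\succeq s_{j-1}+1+\delta+8\eta$, and we apply the induction hypothesis, (d) and (c).

Let $t=o+j+1-\delta-4\eta$, and note that $t+a\le s$. By (b), $\Log[t]\preceq o+j-\delta-3\eta$. So (e) gives $(A/\Log)[s]\succeq t-\eta$. Also $\Log^a[s]\succeq t-\eta$ by (b). Finally (c) gives $S[s]\succeq t-2\eta\ge o+j+1-\delta_j$. \qed

\section{Proof of Prop.~\ref{prop:density}}
\label{app:density}

Counter machines compute all computable functions~\cite{Min67}. So we can construct a deterministic counter machine that runs forever and issues the following commands: for $i=1,2,\dotsc$, the first $i$ binary digits $\beta_1,\dots,\beta_i$ of $\rho_i$, and then \textsf{commit}.

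\emph{Rows.} Call the indices $2^k,\dots,2^{k+1}-1$ \emph{row $k$}, and call $2c$ and $2c+1$ the left and right \emph{children} of $c\ge1$. Let $x_0$ be an unmarked letter used nowhere else, so that $x_1=\Phi(x_0,x_0)$ can be chosen freely. Each later letter is a function of its predecessor and its parent. It can record the parity of its index. It can also record whether it ends its row, since this holds exactly for the right child of the end of a row. Finally, it can pass a finite control state to the next letter.

A halving recurrence can therefore implement any finite-state device that sweeps row $k$ from left to right, writes the two children of each index it reads, and keeps its state between sweeps.

\emph{Counters.} Each sweep executes one instruction of the machine. Each counter has a track of tokens, and its value is the number of tokens in the current row. A token passes to the left child. An increment puts a token on the last index of the new row, which is a right child and hence free. A decrement drops the first token read. A zero test notes whether any token was read.

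\emph{Output.} There is also a \emph{draft} track over $\{0,1,?\}$, initially $?$, and an \emph{output} track over $\{0,1\}$, initially $0$. On these tracks both children copy their parent, with two exceptions.
\begin{itemize}
\item On a command $\beta\in\{0,1\}$, the children of a draft $?$ get the drafts $\beta$ and $?$.
\item On \textsf{commit}, both children get the draft $?$. Their output is $1$ if the draft of the parent is $1$, and $0$ otherwise.
\end{itemize}
A letter is marked if its index is even and its output is $1$. Siblings have equal outputs, so $m(c)$ is half the number of outputs $1$ up to $c$, within $O(1)$.

\emph{Frequencies.} Let $k_i$ be the row written by the $i$-th \textsf{commit}, and $k_0=0$. Then $k_i-k_{i-1}>i$. All drafts in row $k_{i-1}$ are $?$, and the draft track evolves in the same way below each of them. In row $k_i-1$, the proportion of drafts $1$ is $\rho'_i=\sum_{j\le i}\beta_j2^{-j}$, which is within $2^{-i}$ of $\rho_i$.

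Hence, for $k_i\le k<k_{i+1}$, the output track of row $k$ consists of $2^{k_{i-1}}$ copies of a block in which $1$ has frequency $\rho'_i$. An initial segment of this row of length $\ell$ contains $\rho'_i\ell$ outputs $1$, with an error of at most $2^{k-k_{i-1}}=o(2^k)$. A complete row has no error. So the frequency of $1$ up to $c$ differs by $o(1)$ from the average, over the indices up to $c$, of the numbers $\rho'_i$ attached to their rows. Its limit superior is therefore at most $\limsup_i\rho_i$. At the end of row $k_{i+1}-1$ the frequency is $\rho'_i+o(1)$, because $k_{i+1}-k_i\to\infty$. This gives equality. \qed

\section{Proofs of Prop.~\ref{prop:upper} and Lem.~\ref{lem:liminf}}
\label{app:upper}

\begin{proof}[Proof of Prop.~\ref{prop:upper}]
Fix any rational $\lambda$, and let a move of weight $w$ gain $w-\lambda$. We consider all configurations $qu$ with $q\in Q$ and $u\in\Gamma^*$. A play stops if its stack becomes empty.

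Let $X$ be a set of configurations and $K\in\mathbb N$. Consider the game in which play also stops on reaching $X$. Player $\eve$ wins it if all prefixes have gain at least $-K$, and the play is infinite or stops in $X$. Let $\Safe_K(X)$ be her winning region, and $\Safe(X)\defeq\bigcup_K\Safe_K(X)$. This is a finitely branching safety game. So, outside $\Safe_K(X)$, player $\adam$ can force a violation within a bounded number of moves. In particular $\Safe_K(X)$ is $\Pi^0_1$ if $X$ is decidable, uniformly in all the data.

Let $S$ be a set of triples $(q,\gamma,R)$ with $q\in Q$, $\gamma\in\Gamma$ and $R\subseteq Q$. For $R\subseteq Q$, define a decidable set $X(S,R)$ by induction on the stack. A configuration $q$ with empty stack belongs to it if $q\in R$. A configuration $q\gamma u$ belongs to it if some $(q,\gamma,R')\in S$ satisfies $pu\in X(S,R)$ for all $p\in R'$. Let
\[
S_0=\emptyset,\qquad S_{i+1}=\{(q,\gamma,R)\mid q\gamma\in\Safe(X(S_i,R))\}.
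\]
This iteration is monotone and there are finitely many triples, so it stabilizes at some $S_*$. Let $\Lambda$ be the set of rationals $\lambda$ for which $(q_0,\bot,\emptyset)\in S_*$.

\emph{$\Lambda$ is $\Sigma^0_2$.} By monotonicity, $\lambda\in\Lambda$ if and only if there are $K$ and a finite sequence $\emptyset=S'_0,\dots,S'_n$ such that $(q_0,\bot,\emptyset)\in S'_n$, and $q\gamma\in\Safe_K(X(S'_i,R))$ for all $i<n$ and $(q,\gamma,R)\in S'_{i+1}$.

\emph{If $\lambda\in\Lambda$, then $\val\ge\lambda$.} Call a play \emph{$R$-good} if it empties the stack in a state of $R$, or is infinite with payoff at least $\lambda$. We show by induction on $i$ that $\eve$ can force an $R$-good play from $q\gamma$ whenever $(q,\gamma,R)\in S_i$.

Assume this for $i$. From a configuration in $X(S_i,R)$, she forces an $R$-good play by using one such strategy for each stack symbol in turn. She switches only finitely often, and the payoff ignores finite prefixes. From $\Safe(X(S_i,R))$, she first plays the safety game. Either the gain stays bounded below forever, or the play reaches $X(S_i,R)$. This proves the statement for $i+1$.

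\emph{If $\lambda\notin\Lambda$, then $\val\le\lambda$.} Let $X=X(S_*,\emptyset)$, so that $q_0\bot\notin X$. We first show $\Safe(X)\subseteq X$, by induction on the stack. For the empty stack this is immediate.

Let $q\gamma u\in\Safe(X)$ and $R=\{p\mid pu\in X\}$. By induction on $v$, we have $pvu\in X$ if and only if $pv\in X(S_*,R)$. Take a winning strategy for a safety game from $q\gamma u$. Every configuration that it reaches is in $\Safe(X)$, possibly with a larger $K$. If such a configuration has the form $pu$, it is in $X$ by the induction hypothesis, and the play stops there. So we may delete $u$ from all stacks, and obtain $q\gamma\in\Safe(X(S_*,R))$. Thus $(q,\gamma,R)\in S_*$ and $q\gamma u\in X$.

Now let $K$ exceed the absolute gain of every move. From a reachable configuration outside $X$, player $\adam$ wins the safety game for $K$ and $X$. The stack never empties, so the gain eventually becomes negative. When this first happens the gain is still at least $-K$, and so the current configuration is outside $X$. Repeating this from $q_0\bot$, he obtains infinitely many prefixes of negative gain. The payoff is then at most $\lambda$.

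The last two claims give $\val=\sup\Lambda$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:liminf}]
Write the set as $\{\lambda\mid\exists e\,\forall n.\ T(\lambda,e,n)\}$ with $T$ decidable. Let $\alpha$ be its supremum, and let $\ell\le\alpha$ be rational. Enumerate all pairs $(\lambda_j,e_j)$, and call $j$ \emph{refuted} if $T(\lambda_j,e_j,n)$ fails for some $n$. The refuted indices form a computably enumerable set, which is infinite because $\alpha$ is finite. Enumerate it without repetition as $i_0,i_1,\dotsc$, and put
\[
\alpha_t\defeq\max\big(\{\ell\}\cup\{\lambda_j\mid j<i_t,\ j\notin\{i_0,\dots,i_t\}\}\big).
\]
If $j$ is not refuted, then $\alpha_t\ge\lambda_j$ for all large $t$. So $\liminf_t\alpha_t\ge\alpha$. There are infinitely many $t$ such that $i_{t'}>i_t$ for all $t'>t$. For these $t$, no index in the maximum is refuted, and so $\alpha_t\le\alpha$.
\end{proof}

\end{document}
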